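\documentclass[10pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ap}{\textup{AP}}
\newcommand{\mtz}{\textup{MTZ}}
\newcommand{\dl}{\textup{DL}}
\newcommand{\scf}{\textup{SCF}}
\newcommand{\Cl}{\mathbf{Cl}}
\newcommand{\tq}{\,:\,}
\newcommand{\rev}[1]{{#1}^{\textup{R}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\title{On the closures of parametric formulations for the\\ Asymmetric Traveling Salesman Problem: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Miller-Tucker-Zemlin (MTZ), Desrochers-Laporte (DL) and Single Commodity Flow (SCF) formulations of the traveling salesman problem each belong to a parametric family. Angulo and Mor\'an determined the closure of each family, meaning the intersection of all its members, and showed that the closures are nested. We give a shorter, self-contained proof. We fix a point and a single cycle or cut, and ask which parameter is worst for it. The answer takes one inequality per family, and yields at once the description of the closure and a finite set of parameters generating it. The closures are then separated by averages of at most three binary vectors. The same argument shows that $\mathcal O(n\log n)$ DL formulations generate the DL closure, where $\mathcal O(n^2)$ were used before.
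\end{abstract}

\section{Introduction}

Fix $n\geq4$, let $N=\{1,\ldots,n\}$, and let $A$ consist of all arcs $ij$ between distinct nodes of $N$. Given arc costs, the Asymmetric Traveling Salesman Problem (ATSP) asks for a cheapest \emph{tour}, a directed cycle through all the nodes. Its usual linear relaxations start from the assignment constraints and differ in how they exclude shorter cycles. This paper concerns three families of such relaxations, introduced by Angulo and Mor\'an \cite{AM}.

\paragraph{Notation:} We keep the symbols of \cite{AM}. The arcs leaving, entering and lying inside $S\subseteq N$ form the sets $\delta^+(S)$, $\delta^-(S)$ and $A(S)$. We put $N_1=N\setminus\{1\}$, $A_1=A(N_1)$ and $\mathcal S_1=\{S\subseteq N_1\tq |S|\geq2\}$. The directed cycles of $(N_1,A_1)$, viewed as arc sets, form $\mathcal C_1$, and $\rev C$ is the reverse of a cycle $C$. For a vector $y$ and a set of indices $F$, we write $y(F)=\sum_{e\in F}y_e$. The assignment constraints define
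$$P_\ap=\{x\in[0,1]^A\tq x(\delta^+(i))=x(\delta^-(i))=1\ \text{for all } i\in N\}.$$
Summing them over $S\subseteq N$ gives
\begin{equation}\label{eq:degree}
x(\delta^-(S))=x(\delta^+(S))=|S|-x(A(S))\quad\text{for all } x\in P_\ap.
\end{equation}

\subsection{Classic formulations and earlier work}

The formulation of Dantzig, Fulkerson and Johnson \cite{DFJ} imposes the \emph{Clique inequalities} $x(A(S))\leq|S|-1$ for $S\in\mathcal S_1$. The MTZ \cite{MTZ} and DL \cite{DL} formulations use node potentials instead, and the SCF formulation \cite{GG} uses a flow. Padberg and Sung \cite{PS} compared formulations by projecting out such variables, and Velednitsky \cite{Vel} used shortest paths to show that the Clique inequalities imply the existence of MTZ potentials.

Two of the closures below were already known as projections of disaggregated models. The multi-commodity flow model of Wong \cite{Wong} gives the Clique inequalities, and the RMTZ model of Gouveia and Pires \cite{GP} gives the \emph{Circuit inequalities} $x(C)\leq|C|-1$ for $C\in\mathcal C_1$.

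\subsection{Parametric formulations and their closures}

The parameters lie in the polytopes
$$\overline D=\{d\in\RR^{A_1}_+\tq d(C)\leq1\ \text{for all } C\in\mathcal C_1\},\qquad \overline B=\{b\in\RR^{N_1}_+\tq b(N_1)=1\}.$$
Their members with all entries positive form the sets $D$ and $B$. For $d\in\overline D$, a point $x\in P_\ap$ belongs to $P_\mtz(d)$ if some $u\in\RR^{N_1}$ satisfies
\begin{equation}\label{eq:mtz}
u_i-u_j+d_{ij}\leq1-x_{ij}\quad\text{for all } ij\in A_1,
\end{equation}
and to $P_\dl(d)$ if some $u\in\RR^{N_1}$ satisfies
\begin{equation}\label{eq:dl}
u_i-u_j+x_{ij}+(1-d_{ij}-d_{ji})x_{ji}\leq1-d_{ij}\quad\text{for all } ij\in A_1.
\end{equation}
For $b\in\overline B$, set $b_1=-1$. A point $x\in P_\ap$ belongs to $P_\scf(b)$ if some $f\in\RR^A$ satisfies
\begin{equation}\label{eq:scf}
0\leq f\leq x,\qquad f(\delta^-(i))-f(\delta^+(i))=b_i\quad\text{for all } i\in N.
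\end{equation}
Up to scaling, the classic formulations are those with every parameter entry equal to $\frac1{n-1}$.

The \emph{closure} of a family $P$ over a set of parameters $\Pi$ is $\Cl(P(\Pi))=\bigcap_{p\in\Pi}P(p)$. When $\Pi$ is finite, one copy of the auxiliary variables for each $p\in\Pi$ gives an extended formulation of the closure.

\subsection{Our results and organization of the paper}

We reprove the three closure theorems of \cite[Theorems 17, 24 and 31]{AM} and the comparison of the closures \cite[Proposition 33]{AM}. The statements, including the generating sets $V_\mtz$, $V_\dl$ and $V_\scf$, are due to Angulo and Mor\'an. Theirs is the only earlier proof we know.

\begin{enumerate}
\item {\bf Characterizing the closures.} The proof in \cite{AM} passes to boundary parameters through a general lemma quoted from robust optimization. It computes the polytope of each generator by sorting cycles or cuts into classes and discarding the redundant ones, and then intersects these polytopes. The opposite inclusion is a separate step, which for DL requires a weighted aggregation of inequalities and two relaxations. We replace all these steps by one upper bound that is attained at a generator.

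\item {\bf Comparing the closures.} In \cite{AM}, three fractional points are each checked against all cycles. Our points are averages of four fixed binary vectors, so a single remark on supports leaves only one cycle and its reverse to check.

\item {\bf Fewer DL formulations.} The equality case of our bound shows that $2(n-1)\lceil\log_2(n-1)\rceil$ parameters suffice for the DL closure. The set $V_\dl$ has $(n-1)(n-2)$.
\end{enumerate}

Like \cite{AM}, we use the classical criteria for the existence of potentials and flows. We prove both in Section~\ref{sec:prelim}, so no proof below depends on a cited result. Sections~\ref{sec:mtz}, \ref{sec:dl} and~\ref{sec:scf} treat one family each, and Section~\ref{sec:compare} contains the comparison.

\section{Preliminaries}\label{sec:prelim}

\subsection{Potentials and flows}

The first criterion goes back to Gallai \cite{Gallai}. Its standard proof by optimal paths is also the one behind \cite{Vel} and \cite[Lemma 9]{AM}.

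\begin{lemma}\label{lem:potential}
Let $w\in\RR^{A_1}$. Some $u\in\RR^{N_1}$ satisfies $u_i+w_{ij}\leq u_j$ for all $ij\in A_1$ if and only if $w(C)\leq0$ for all $C\in\mathcal C_1$.
\end{lemma}
\begin{proof}
For necessity, sum along $C$. For sufficiency, let $u_j$ be the largest weight of a walk in $(N_1,A_1)$ ending at $j$. It exists because deleting a cycle from a walk does not lower its weight. Appending $ij$ to a best walk ending at $i$ gives $u_i+w_{ij}\leq u_j$.
\end{proof}

The second criterion is a case of Gale's theorem \cite{Gale}. We prove it by reading a cut from a least-squares solution, a device familiar from the theory of minimum-norm bases \cite{Fuj}.

\begin{lemma}\label{lem:flow}
Let $x\in P_\ap$ and $b\in\overline B$. Then $x\in P_\scf(b)$ if and only if $b(S)\leq x(\delta^-(S))$ for all nonempty $S\subseteq N_1$.
\end{lemma}
\begin{proof}
For necessity, sum the equations in \eqref{eq:scf} over $S$. For sufficiency, note that the condition also holds when $1\in S$, since then $b(S)\leq0$. Let $r_i=b_i-f(\delta^-(i))+f(\delta^+(i))$, choose $f$ minimizing $\sum_{i\in N}r_i^2$ subject to $0\leq f\leq x$, and put $S=\{i\in N\tq r_i>0\}$. The derivative of the objective in $f_{ij}$ is $2(r_i-r_j)$, so $f=x$ on $\delta^-(S)$ and $f=0$ on $\delta^+(S)$. Hence $r(S)=b(S)-x(\delta^-(S))\leq0$, which forces $S=\emptyset$. As $r(N)=0$, we get $r=0$.
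\end{proof}

\subsection{Worst-case parameters}

Once $x$ is fixed, these criteria are affine inequalities in the parameter. As is customary in robust optimization \cite{BEN}, we test each inequality at its own worst parameter.

\begin{observation}\label{obs:worst}
Let $\Pi\in\{D,B\}$ and $V\subseteq\overline\Pi$. If an affine function $\varphi$ attains its maximum $\mu$ over $\overline\Pi$ at a point of $V$, then
$$\varphi\leq0\ \text{on } \Pi\quad\Longleftrightarrow\quad\mu\leq0\quad\Longleftrightarrow\quad\varphi\leq0\ \text{on } V.$$
\end{observation}
\begin{proof}
It suffices that $\Pi$ be dense in $\overline\Pi$. Indeed, $(1-\epsilon)p+\frac{\epsilon}{n-1}\mathbf 1\in\Pi$ for $p\in\overline\Pi$ and $0<\epsilon\leq1$, where $\mathbf 1$ is the all-ones vector.
\end{proof}

\section{The closure of the $d$-MTZ formulations}\label{sec:mtz}

For $k\in N_1$, let $d^k$ be the incidence vector of the arcs of $A_1$ leaving $k$, and let $V_\mtz=\{d^k\tq k\in N_1\}$. A cycle leaves $k$ at most once, so $V_\mtz\subseteq\overline D$.

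\begin{theorem}\label{thm:mtz}
Both $\Cl(P_\mtz(D))$ and $\Cl(P_\mtz(V_\mtz))$ are equal to
$$\{x\in P_\ap\tq x(C)\leq|C|-1\ \text{for all } C\in\mathcal C_1\}.$$
\end{theorem}
\begin{proof}
Fix $x\in P_\ap$. By Lemma~\ref{lem:potential}, system \eqref{eq:mtz} is solvable if and only if $x(C)-|C|+d(C)\leq0$ for all $C\in\mathcal C_1$. If $k$ is a node of $C$, then $d(C)\leq1=d^k(C)$ for all $d\in\overline D$. Apply Observation~\ref{obs:worst} to each cycle.
\end{proof}

\section{The closure of the $d$-DL formulations}\label{sec:dl}

For $kl\in A_1$, let $d^{kl}\in\overline D$ be the unit vector of the arc $kl$, and let $V_\dl=\{d^{kl}\tq kl\in A_1\}$.

\begin{theorem}\label{thm:dl}
Both $\Cl(P_\dl(D))$ and $\Cl(P_\dl(V_\dl))$ are equal to the set of $x\in P_\ap$ such that
\begin{align}
x_{ij}+x_{ji}&\leq1&&\text{for all } ij\in A_1,\label{eq:pair}\\
x(C)+x(\rev C)-x_{lk}&\leq|C|-1&&\text{for all } C\in\mathcal C_1 \text{ with } |C|\geq3 \text{ and all } kl\in C.\label{eq:dlclosure}
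\end{align}
\end{theorem}
\begin{proof}
Fix $x\in P_\ap$. System \eqref{eq:dl} is that of Lemma~\ref{lem:potential} with
$$w_{ij}=x_{ij}+x_{ji}-1+d_{ij}(1-x_{ji})-d_{ji}x_{ji}.$$
For $C=\{ij,ji\}$ we get $w(C)=(2-d(C))(x_{ij}+x_{ji}-1)$, so $w(C)\leq0$ is \eqref{eq:pair}, whatever $d\in\overline D$ is. For $|C|\geq3$, choose $kl\in C$ with $x_{lk}$ smallest. Then, for all $d\in\overline D$,
\begin{equation}\label{eq:key}
\begin{split}
w(C)&=x(C)+x(\rev C)-|C|+\sum_{ij\in C}d_{ij}(1-x_{ji})-\sum_{ij\in C}d_{ji}x_{ji}\\
&\leq x(C)+x(\rev C)-|C|+1-x_{lk},
\end{split}
\end{equation}
since the first sum is at most $d(C)(1-x_{lk})\leq1-x_{lk}$ and the second is nonnegative. Equality holds at $d=d^{kl}$. By the choice of $kl$, the last line is nonpositive exactly when \eqref{eq:dlclosure} holds for every arc of $C$. Apply Observation~\ref{obs:worst} to each cycle.
\end{proof}

Many other parameters give equality in \eqref{eq:key}, and this leads to a smaller generating set for large $n$.

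\begin{corollary}\label{cor:log}
There is a set $W\subseteq\overline D$ of at most $2(n-1)\lceil\log_2(n-1)\rceil$ binary vectors with $\Cl(P_\dl(W))=\Cl(P_\dl(D))$.
\end{corollary}
\begin{proof}
Label the nodes of $N_1$ by distinct binary strings of length $\lceil\log_2(n-1)\rceil$. For each node $k\in N_1$, position $a$ and bit $c$, put in $W$ the incidence vector of the arcs $kj\in A_1$ such that $j$ has bit $c$ in position $a$. This vector lies between $0$ and $d^k$, hence in $\overline D$. In \eqref{eq:key}, let $h$ precede $k$ on $C$. Since $h\neq l$, some $d\in W$ supported on arcs leaving $k$ has $d_{kl}=1$ and $d_{kh}=0$. It gives equality, so the preceding proof applies with $W$ in place of $V_\dl$.
\end{proof}

The comparison in Section~\ref{sec:compare} also involves the following set, described in \cite[Proposition 26]{AM} and identified there with the L1RMTZ model of \cite{GP}.

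\begin{proposition}\label{prop:mixed}
The set $\Cl(P_\dl(V_\mtz))$ consists of the $x\in P_\ap$ that satisfy \eqref{eq:pair} and
$$x(C)+x(\rev C)-x_{lk}-x_{kh}\leq|C|-1\quad\text{for all } C\in\mathcal C_1 \text{ with } |C|\geq3 \text{ and all } hk,kl\in C.$$
\end{proposition}
\begin{proof}
Cycles of length two give \eqref{eq:pair}, as before. For the others, put $d=d^k$ in the first line of \eqref{eq:key}. If $C$ visits $k$, then $w(C)\leq0$ is the stated inequality. Otherwise it follows from \eqref{eq:pair}.
\end{proof}

\section{The closure of the $b$-SCF formulations}\label{sec:scf}

For $k\in N_1$, let $b^k\in\overline B$ be the unit vector of the node $k$, and let $V_\scf=\{b^k\tq k\in N_1\}$.

\begin{theorem}\label{thm:scf}
Both $\Cl(P_\scf(B))$ and $\Cl(P_\scf(V_\scf))$ are equal to
$$\{x\in P_\ap\tq x(\delta^+(S))\geq1\ \text{for all } S\in\mathcal S_1\}.$$
\end{theorem}
\begin{proof}
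Fix $x\in P_\ap$. If $k\in S\subseteq N_1$, then $b(S)\leq1=b^k(S)$ for all $b\in\overline B$. By Lemma~\ref{lem:flow} and Observation~\ref{obs:worst}, membership in either closure means that $x(\delta^-(S))\geq1$ for all nonempty $S\subseteq N_1$. This is automatic when $|S|=1$, and \eqref{eq:degree} completes the proof.
\end{proof}

\section{Comparing the closures}\label{sec:compare}

We abbreviate
$$R_1=\Cl(P_\mtz(D)),\quad R_2=\Cl(P_\dl(V_\mtz)),\quad R_3=\Cl(P_\dl(D)),\quad R_4=\Cl(P_\scf(B)).$$
For $x\in P_\ap$, a cycle $C\in\mathcal C_1$ with $|C|\geq3$ and node set $S$, and consecutive arcs $hk,kl\in C$, let $s_C=x(C)+x(\rev C)$ and
$$L_1=x(C),\qquad L_2=s_C-x_{lk}-x_{kh},\qquad L_3=s_C-x_{lk},\qquad L_4=x(A(S)).$$
By the preceding sections and \eqref{eq:degree}, the set $R_q$ is cut out of $P_\ap$ by \eqref{eq:pair} and the inequalities $L_q\leq|C|-1$, taken over all such $C$ and $k$.

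\begin{proposition}\label{prop:compare}
The closures are related as follows.
\begin{enumerate}
\item For $n\geq4$, $R_4\subseteq R_3\subseteq R_2\subseteq R_1$, with equality throughout if $n=4$.
\item Let $\hat C\in\mathcal C_1$ have length $m$, where $3\leq m\leq n-2$, and let $q\in\{1,2,3\}$. Some point of $R_q$ violates $L_{q+1}\leq m-1$ for $\hat C$ and every node $k$ of $\hat C$. In particular, $R_4\subsetneq R_3\subsetneq R_2\subsetneq R_1$ for $n\geq5$.
\end{enumerate}
\end{proposition}
\begin{proof}\mbox{}
\begin{enumerate}
\item Since $x\geq0$, we have $L_1\leq L_2\leq L_3\leq L_4$. If $n=4$, then necessarily $S=N_1$, and \eqref{eq:degree} gives $L_4=3-x(\delta^+(1))=2$. Thus only \eqref{eq:pair} remains in each description.

\item Take a cycle $\tilde C$ through all the nodes missed by $\hat C$; node 1 is among them. Let $z$ and $z'$ be the incidence vectors of $\hat C\cup\tilde C$ and $\rev{\hat C}\cup\tilde C$. Deleting an arc of $\rev{\hat C}$ leaves a path, which extends to a tour. Let $t$ and $t'$ be the incidence vectors of two tours obtained by deleting different arcs.

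All four vectors lie in $P_\ap$. After removing node 1 and ignoring directions, none of their supports contains parallel edges or a cycle other than that of $\hat C$. So each vector satisfies \eqref{eq:pair}, and also $s_C\leq|C|-1$ for all $C\neq\hat C,\rev{\hat C}$ with $|C|\geq3$. The same then holds for their convex combinations. As $L_1,L_2,L_3\leq s_C$, only $\hat C$ and $\rev{\hat C}$ are left to check.
\begin{itemize}
\item For $q=1$, take $x=\frac13(2z+z')$. On both cycles $L_1\leq\frac23m\leq m-1$, while $L_2=m-\frac23$ on $\hat C$.
\item For $q=2$, take $x=\frac12(z+z')$. On both cycles $L_2=m-1$ and $L_3=m-\frac12$.
\item For $q=3$, take $x=\frac13(z+t+t')$. On both cycles $s_C=L_4=m-\frac23$. Every arc of $\hat C\cup\rev{\hat C}$ has value at least $\frac13$, so $L_3\leq m-1$.\qedhere
\end{itemize}
\end{enumerate}
\end{proof}

The point for $q=2$ is the one in \cite{AM}, and the point for $q=1$ differs from theirs only in its weights. The point for $q=3$ replaces a construction given there arc by arc, with denominators $2m-1$.

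\section{Final remarks}

Separation over $\overline D$ is NP-hard \cite[Proposition 7]{AM}, and yet its closures have compact extended formulations. The proofs above show why: the worst parameter for a cycle $C$ is certified by $d\geq0$ and the single inequality $d(C)\leq1$.

Corollary~\ref{cor:log} gives an extended formulation of the DL closure with $\mathcal O(n^2\log n)$ variables and $\mathcal O(n^3\log n)$ constraints, against $\mathcal O(n^3)$ and $\mathcal O(n^4)$ from $V_\dl$. We have not examined how it performs in computation.

\end{document}
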